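\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\mat}{Mat}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\hull}{hull}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\q}[1]{\breve{\mathbf{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\qi}{\mathtt{i}}
\newcommand{\qj}{\mathtt{j}}

\begin{document}
\title{Separable Quaternion Matrix Factorization\\ with Mueller Matrix Activations}
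\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pan and Ng proved that the quaternion successive projection algorithm finds the $r$ pure pixels of an $m\times n$ matrix of Stokes vectors in $O(mnr)$ operations, when independent sources are mixed by nonnegative numbers. In their model a source has the same polarization in every pixel. We extend their theorem, at the same cost, to the case where each of the $rn$ numbers is replaced by an unknown Mueller matrix, that is, an arbitrary linear map preserving the Stokes cone. Independence is then understood with matrix coefficients. For generic sources it holds when $m\geq 4r-3$, and this bound is sharp. The algorithm normalizes each pixel by a Lorentz boost and selects by the score $\|\q z\|_2^2+|\im(\q z^T\q z)|$. For sources of full rank we prove noise bounds of the same order as those known for successive projection with scalar activations. A second algorithm tolerates noise without any independence assumption.
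\end{abstract}

\section{Introduction}

The polarization of light records both its origin and its path. Tilting a surface rotates the plane of polarization, birefringence turns linear into circular polarization, and scattering depolarizes. Each effect multiplies the Stokes vector by a $4\times4$ Mueller matrix \cite{GO}. In a spectro-polarimetric image this matrix can depend on the pixel and on the material, and it is usually unknown.

Quaternion nonnegative matrix factorization \cite{FMB} writes such an image as $\q M=\q W\mathbf H$, with Stokes-valued sources $\q W$ and real activations $\mathbf H\geq0$. Pan and Ng \cite{PN} added the separability assumption $\q W=\q M(:,\cK)$. Their main result \cite[Theorem 1]{PN} is that the quaternion successive projection algorithm (QSPA) recovers $\cK$ whenever $\rank\mat(\q M)=r$. A real activation changes only the brightness of a source, so the effects above are excluded.

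For real activations much more is known, since QSPA is the successive projection algorithm (SPA) \cite{Ara} applied to a real matrix. Let $\sigma$ be the least singular value of the sources and $\kappa$ their conditioning. Gillis and Vavasis \cite{GV} showed that SPA tolerates noise $\epsilon=O(\sigma/(\sqrt r\kappa^2))$ with error $O(\kappa^2\epsilon)$. This error is tight \cite{BG}, and a preconditioned second pass reduces it to $O(\kappa\epsilon)$ \cite{GM}. Convex programming relaxes the rank condition \cite{AGKM,SNPA,GL,Miz}, and volume criteria relax separability \cite{MVIE,BGS}. All these results need the pixels to lie in or near the polytope spanned by the sources. With Mueller activations this fails. One source can generate sixteen dimensions, and a normalized mixed pixel can be longer than every source (Example \ref{ex:fail}).

The closest earlier work is in operator theory. After normalization, our pixels are $C^*$-convex combinations \cite{LP} of tuples of $2\times2$ matrices and their transposes. Uniqueness of minimal generators for such hulls belongs to Arveson's boundary theory \cite{Arv}. Helton, Klep and McCullough \cite{HKM} compute the corresponding minimal pencils from exact data by semidefinite programming. We therefore claim no novelty for uniqueness itself. Our contribution is a greedy method as fast as QSPA, together with error bounds.

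\subsection{Contributions and outline of this paper}

1) Theorem \ref{thm:exact} identifies the pure pixels in $O(mnr)$ operations when the activations lie in an algebra $\cL$ of $4\times4$ matrices. For $\cL=\R I$ it is the theorem of Pan and Ng. For $\cL=\R^{4\times4}$ it covers every linear map that sends Stokes vectors to Stokes vectors.

2) Theorem \ref{thm:noise} gives the noise tolerance and the error orders of \cite{GV,GM} for arbitrary Mueller activations.

3) Theorem \ref{thm:norank} drops independence between the sources. Its error is linear in the noise and does not depend on $m$, $n$ or $r$.

Section 2 fixes notation and proves two inequalities. Section 3 defines the model and studies its mixtures. Section 4 contains the algorithms and the three theorems. Section 5 examines the hypotheses through examples, and Section 6 concludes.

\section{Preliminaries}

Quaternion quantities carry a breve. For real matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm.

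\subsection{Quaternion}

We identify $\HH$ with $\R\times\R^3$, so that $1=(1,0)$, and write $\B$ for the closed unit ball of $\R^3$. A vector $\q x\in\HH^m$ is represented by
\[
\mat(\q x)=(\,c\ \ A\,)\in\R^{m\times4},\qquad \|\q x\|_2=\|\mat(\q x)\|_F,
\]
where $c\in\R^m$ is the real part and $A\in\R^{m\times3}$ the imaginary part. As in \cite{PN}, $\mat(\q M)\in\R^{4m\times n}$ stacks the four components of a matrix. A matrix $L\in\R^{4\times4}$ acts on each entry of $\q x$, so $\mat(L\q x)=\mat(\q x)L^T$. Real matrices acting on the band index multiply $\mat(\q x)$ on the left and commute with $L$.

The quaternion $\q x^T\q x=\sum_k\breve x_k^2$ has imaginary part $2A^Tc$. For $u\in\B$ define
\begin{align*}
a_u(\q x)&=c+Au,\qquad\qquad b_u(\q x)=\|A(I-uu^T)\|_F,\\
F_u(\q x)&=\|\q x\|_2^2+\langle u,\im(\q x^T\q x)\rangle=|c+Au|^2+\|A\|_F^2-|Au|^2,\\
F(\q x)&=\max_{u\in\B}F_u(\q x)=\|\q x\|_2^2+|\im(\q x^T\q x)|.
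\end{align*}
The vector $a_u(\q x)$ is the spectrum seen through the analyzer $u$. Each $F_u$ is a positive semidefinite quadratic form, additive over the entries. Hence $\sqrt F$ is a norm, and
\begin{equation}\label{eq:norms}
\|\q x\|_2^2\leq F(\q x)\leq2\|\q x\|_2^2 .
\end{equation}

\subsection{Stokes parameters and Mueller matrices}

The Stokes cone is $\HH_S=\{\breve q:|\im\breve q|\leq\re\breve q\}$. We call $L$ a \emph{Mueller matrix} if $L\HH_S\subseteq\HH_S$. This includes all physically realizable ones. Since $\HH_S$ is self-dual, $L^T$ is also a Mueller matrix. Write
\begin{equation}\label{eq:block}
L^T(1,\omega)=(h+\langle g,\omega\rangle,\ f+N\omega),\qquad h=L_{00}.
\end{equation}
Testing at $0$ and at $\pm\omega\in\B$ gives
\begin{equation}\label{eq:size}
|f|,\ |g|,\ \|N\|\leq h,\qquad\text{and so}\quad\|L\|\leq2L_{00}.
\end{equation}

A family $(L_i)$ of Mueller matrices is \emph{unital} if $\sum_iL_i1=1$. For such a family and $u\in\B$, define $p_i\geq0$ and $v_i\in\B$ by
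\begin{equation}\label{eq:pv}
L_i^T(1,u)=p_i\,(1,v_i),
\end{equation}
with $v_i=0$ if $p_i=0$. Then
\begin{equation}\label{eq:affine}
\sum_ip_i=1,\qquad a_u\Big(\sum_iL_i\q z_i\Big)=\sum_ip_i\,a_{v_i}(\q z_i).
\end{equation}

The next lemma replaces the convexity of the Euclidean norm. It is a form of Kadison's inequality \cite{Kad}, and we include the standard proof.

\begin{lemma}\label{lem:jensen}
For a unital family $(L_i)$, any $\q z_i\in\HH^m$ and any $u\in\B$,
\[
F_u\Big(\sum_iL_i\q z_i\Big)\leq\sum_ip_iF_{v_i}(\q z_i).
\]
In particular, $F(\sum_iL_i\q z_i)\leq\max_iF(\q z_i)$.
\end{lemma}
\begin{proof}
By additivity we may take $m=1$. Let $J$ be the real linear map that sends $1$ to $I_2$ and the imaginary units to the Pauli matrices. Then $\breve q\in\HH_S$ if and only if $J(\breve q)\succeq0$. With $\breve q^\circ=(|\breve q|^2,\im(\breve q^2))$ we have $J(\breve q)^2=J(\breve q^\circ)$ and $F_u(\breve q)=\langle\breve q^\circ,(1,u)\rangle$.

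Write $\breve z_i=\sum_\pm\lambda_i^\pm\breve e_i^\pm$, where $\breve e_i^\pm=\frac12(1,\pm\omega_i)$ and $|\omega_i|=1$. Then $\breve z_i^\circ=\sum_\pm(\lambda_i^\pm)^2\breve e_i^\pm$. The matrices $E_i^\pm=J(L_i\breve e_i^\pm)$ are positive semidefinite and sum to $I_2$. Put $\breve z=\sum_iL_i\breve z_i$ and $X=J(\breve z)=\sum\lambda_i^\pm E_i^\pm$. Then
\[
J\Big(\sum_iL_i\breve z_i^\circ-\breve z^\circ\Big)=\sum(\lambda_i^\pm)^2E_i^\pm-X^2=\sum(\lambda_i^\pm I_2-X)E_i^\pm(\lambda_i^\pm I_2-X)\succeq0 .
\]
So $\sum_iL_i\breve z_i^\circ-\breve z^\circ\in\HH_S$. Take its inner product with $(1,u)$ and use \eqref{eq:pv}.
\end{proof}

The second lemma controls a Mueller matrix near a boundary point that it keeps on the boundary.

\begin{lemma}\label{lem:tangent}
Let $L$ be a Mueller matrix and $u,v$ unit vectors with $L^T(1,u)=p(1,v)$. Write $L^T(1,-u)=(p',y)$. There are linear maps $\varphi:u^\perp\to\R$ and $C:u^\perp\to v^\perp$ such that $L^T(0,t)=\varphi(t)(1,v)+(0,Ct)$ for $t\perp u$, and
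\[
\|\varphi\|^2\leq\tfrac12p\,(p'+\langle v,y\rangle),\qquad\|C\|^2\leq\tfrac12p\,(p'-\langle v,y\rangle).
\]
\end{lemma}
\begin{proof}
Let $t\perp u$ be a unit vector. For every real $\lambda$, the point $(1,u)+2\lambda(0,t)+\lambda^2(1,-u)$ lies in $\HH_S$, and so does its image $\breve g(\lambda)$ under $L^T$. Put $g_\pm(\lambda)=\langle\breve g(\lambda),(1,\pm v)\rangle\geq0$.

Since $g_-(0)=0$, the linear coefficient of $g_-$ vanishes. Thus $L^T(0,t)\perp(1,-v)$, which gives the stated form. Now
\[
g_+=2p+4\lambda\varphi(t)+\lambda^2(p'+\langle v,y\rangle),\qquad g_-=\lambda^2(p'-\langle v,y\rangle).
\]
The discriminant of $g_+$ gives the first bound. Membership in $\HH_S$ implies
\[
g_+g_-\geq|(I-vv^T)\im\breve g|^2=4\lambda^2|Ct|^2+O(\lambda^3).
\]
Dividing by $\lambda^2$ and letting $\lambda\to0$ gives the second.
\end{proof}

\section{Definition and Properties}

An \emph{activation algebra} $\cL$ is either the \emph{full} algebra $\R^{4\times4}$ or a \emph{split} algebra. The latter means any algebra of matrices $\diag(h,T)$, with $h\in\R$ and $T\in\R^{3\times3}$, that contains $I$ and is closed under transposition. The smallest split algebra is $\R I$. The largest contains all rotators and retarders, and hence the quaternion activations $\breve w\mapsto\bar{\breve h}\breve w\breve h$. Polarizers require the full algebra. Let $\cL_+$ denote the Mueller matrices in $\cL$.

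\begin{defn}
A matrix $\q M\in\HH_S^{m\times n}$ is \emph{$r$-separable over $\cL$} if it has columns $\q w_1,\dots,\q w_r$ such that
\begin{equation}\label{eq:model}
\q m_j=\sum_{i=1}^rH_{ij}\q w_i,\qquad H_{ij}\in\cL_+,\quad j=1,\dots,n .
\end{equation}
Two vectors are \emph{equivalent} if each is the image of the other under an element of $\cL_+$.
\end{defn}

Equivalent columns are interchangeable as sources, so recovery is only possible up to equivalence. For $\cL=\R I$, equivalence is positive scaling and \eqref{eq:model} is the model of \cite{PN}. We use two conditions.
\begin{itemize}
\item[(A1)] $\q w_i\notin\sum_{l\neq i}\cL\q w_l$ for every $i$.
\item[(A2)] If $\cL$ is full, no $\mat(\q w_i)$ has rank exactly $2$.
\end{itemize}
For $\cL=\R I$, (A1) says $\rank\mat(\q M)=r$ and (A2) is empty. For the full algebra, (A1) says that the range of $\mat(\q w_i)$ is not contained in the sum of the other ranges.

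We first normalize. Zero columns are discarded. For a nonzero column $\q m$, let $\breve s=(s_0,s)$ be the sum of its entries.
\begin{itemize}
\item If $\cL$ is split, replace $\q m$ by $\q m/s_0$, as in \cite{PN}.
\item If $\cL$ is full and $|s|<s_0$, replace $\q m$ by $G_{\breve s}\q m$, where $\gamma=(s_0^2-|s|^2)^{1/2}$ and
\[
G_{\breve s}=\frac1{\gamma^2}\begin{pmatrix}s_0&-s^T\\-s&\gamma I+ss^T/(s_0+\gamma)\end{pmatrix}.
\]
\item If $\cL$ is full and $|s|=s_0$, replace $\q m$ by $\re(\q m)/s_0$.
\end{itemize}

\begin{property}[Normalization]\label{prop:norm}
Each normalized column $\q x_j$ is equivalent to $\q m_j$. Writing $\q w_i$ now for the normalized sources,
\begin{equation}\label{eq:unital}
\q x_j=\sum_iL_{ij}\q w_i,\qquad(L_{ij})_i\ \text{a unital family in }\cL_+ .
\end{equation}
Conditions (A1) and (A2) are preserved. In the full case, (A2) says that the imaginary part $A_i$ of $\q w_i$ does not have rank $1$.
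\end{property}
\begin{proof}
The matrix $G_{\breve s}$ is a positive multiple of a Lorentz boost. It therefore maps $\HH_S$ onto itself, and $G_{\breve s}\breve s=1$. If $|s|=s_0$, then $\breve s$ spans an extreme ray of $\HH_S$, so all entries of $\q m$ are multiples of $\breve s$. The Mueller matrix $\breve q\mapsto(\re\breve q)\breve s$ then undoes the normalization. This proves equivalence, and composition gives $L_{ij}\in\cL_+$.

In the full case the entries of every normalized column sum to $1$, so summing \eqref{eq:unital} over the bands gives unitality. In the split case the real part of the same sum gives it.

Equivalence preserves $\cL\q w_i$ and $\rank\mat(\q w_i)$. In the full case the real part of $\q w_i$ sums to $1$ while each column of $A_i$ sums to $0$. Hence $\rank\mat(\q w_i)=1+\rank A_i$.
\end{proof}

The next two properties are needed only in the presence of noise. Let $\mathcal O$ be the group of matrices $\diag(1,O)$ with $O$ orthogonal. Call a unital family \emph{$\eta$-pure at $i$} if
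\[
\|L_i-R\|+\sum_{l\neq i}\|L_l\|\leq\eta\quad\text{for some }R\in\mathcal O .
\]
For an index set $\cI$, let $\q l_\cI\in\HH^{4|\cI|}$ be the vector whose $\mat$ is the vertical stack of the $L_i^T$, $i\in\cI$. It equals $\sum_iL_i\q z_i$ when the block row $(\mat(\q z_i))_{i\in\cI}$ is the identity matrix and the other $\q z_i$ vanish. For this choice $F_v(\q z_i)=4$ for all $v$ and all $i\in\cI$. Lemma \ref{lem:jensen} thus gives
\begin{equation}\label{eq:four}
F_u(\q l_\cI)\leq4p_\cI\leq4,\qquad p_\cI=\sum_{i\in\cI}p_i .
\end{equation}
Near equality forces purity, with an error linear in the gap.

\begin{property}[Rigidity]\label{prop:rigid}
If $F(\q l_\cI)\geq4-\tau$ with $0\leq\tau\leq\frac12$, then the family is $8\tau$-pure at some $i\in\cI$.
\end{property}
\begin{proof}
Choose a unit vector $u$ attaining $F(\q l_\cI)$. Let $(c\ A)$ be the stack of all the $L_i^T$. Adding entries cannot decrease $F_u$, so
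\begin{equation}\label{eq:r0}
4-\tau\leq|c|^2+2\langle c,Au\rangle+\|A\|_F^2 .
\end{equation}
Write $L_i$ as in \eqref{eq:block}. The numbers $h_i+\langle g_i,\omega\rangle$ are nonnegative and sum to $1$ for all $\omega\in\B$. Hence
\[
\sum h_i=1,\qquad\sum g_i=0,\qquad|g_i|\leq\bar h_i:=\min(h_i,1-h_i).
\]
Put $\theta=1-\sum h_i^2=\sum\bar h_i(1-\bar h_i)$. Then $|c|^2\geq1-\theta$ and $\sum|g_i|^2\leq\theta$. Using $\sum g_i=0$ to replace $h_i$ by $h_i-\frac12$, we also get
\[
\sum_i\big(h_i\langle g_i,u\rangle+\tfrac13|g_i|^2\big)\leq\sum_i\big((\tfrac12-\bar h_i)\bar h_i+\tfrac13\bar h_i^2\big)\leq\tfrac12\theta .
\]

Since $L_i^T(1,\omega)\in\HH_S$, every unit vector $\omega$ satisfies
\[
|c+A\omega|^2\leq2\sum_i(h_i+\langle g_i,\omega\rangle)^2 .
\]
Average this over a mixture of the uniform measures on the two circles $\langle\omega,u\rangle=\pm1/\sqrt3$. Any such mixture has $\mathbb E\,\omega\omega^T=I/3$, and the weights can be chosen to give $\mathbb E\,\omega=u/2$ or $\mathbb E\,\omega=0$. These two choices yield
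\[
|c|^2+\langle c,Au\rangle+\tfrac13\|A\|_F^2\leq2-\theta,\qquad|c|^2+\tfrac13\|A\|_F^2\leq2-\tfrac43\theta .
\]
Combine the first with \eqref{eq:r0}, and the second with $|c|^2\geq1-\theta$:
\[
2\theta-\tau\leq\tfrac13\|A\|_F^2-|c|^2\leq\tfrac23\theta .
\]
Therefore $\theta\leq\frac34\tau\leq\frac38$ and $\|A\|_F^2\geq3+3\theta-3\tau$.

Let $h_i$ be the largest weight, so $h_i\geq\sum_lh_l^2=1-\theta$. By \eqref{eq:size},
\[
\|A\|_F^2=\sum_l\big(|g_l|^2+\|N_l\|_F^2\big)\leq\theta+3\theta^2+\|N_i\|_F^2\leq3\theta+\|N_i\|_F^2 .
\]
Thus $\|N_i\|_F^2\geq3-3\tau$. As $\|N_i\|\leq1$, all singular values of $N_i$ lie in $[1-3\tau,1]$. So $N_i$ is within $3\tau$ of an orthogonal matrix, and $f_i+N_i\B\subseteq\B$ forces $|f_i|\leq3\tau$. Also $|g_i|\leq1-h_i\leq\tau$. Bounding the diagonal and off-diagonal blocks separately gives $\|L_i-R\|\leq6\tau$ for some $R\in\mathcal O$. Moreover $\sum_{l\neq i}\|L_l\|\leq2\theta\leq2\tau$.

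Finally, if $i\notin\cI$, then $p_\cI\leq2\theta$. By \eqref{eq:four} this gives $F(\q l_\cI)\leq8\theta\leq3$, a contradiction.
\end{proof}

\begin{property}[Gap]\label{prop:gap}
Let $(L_i)$ be unital and $u\in\B$. Suppose the block row $Z_\cI=(\mat(\q z_i))_{i\in\cI}$ satisfies $Z_\cI^TZ_\cI\succeq s^2I$. Then
\[
\frac{s^2}2\big(4p_\cI-F_u(\q l_\cI)\big)\leq\sum_{i\in\cI}p_iF_{v_i}(\q z_i)+2\sum_{i\notin\cI}p_iF_{v_i}(\q z_i)-F_u\Big(\sum_iL_i\q z_i\Big).
\]
\end{property}
\begin{proof}
Let $Z$ be the block row of all the $\mat(\q z_i)$. Let $D(Z)$ be the right side minus the left side in Lemma \ref{lem:jensen}. It is a sum over the rows of $Z$ of one nonnegative quadratic form, so $D(Z)=\tr(ZQZ^T)$ with $Q\succeq0$.

Split $Z=Z'+Z''$ into the blocks inside and outside $\cI$. Then $\frac12D(Z')\leq D(Z)+D(Z'')$. Since $F_u\geq0$, we have $D(Z'')\leq\sum_{i\notin\cI}p_iF_{v_i}(\q z_i)$. On the other side, $D(Z')\geq s^2\tr Q_{\cI\cI}$. Evaluating $D$ at the choice used for \eqref{eq:four} shows $\tr Q_{\cI\cI}=4p_\cI-F_u(\q l_\cI)$.
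\end{proof}

\section{Algorithms}

\subsection{Mueller SPA}

Algorithm \ref{alg} keeps the three steps of QSPA: normalization, selection and projection. Under (A1) a mixed pixel can tie with a source, so ties need a rule. Ours first fixes an extreme spectrum and then looks for the largest pixel that displays it. This order is reminiscent of the dilation of pure states in \cite{DK}.

\begin{algorithm}[H]
\caption{Mueller Successive Projection Algorithm (MSPA)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\q M\in\HH_S^{m\times n}$, the number $r$, and an activation algebra $\cL$.
\ENSURE A set $\cK$ of $r$ column indices.
\STATE \textbf{Normalization:} compute the columns $\q x_j$ as in Section 3.
\STATE Set $\q z_j=\q x_j$ for all $j$, and $\cK=\emptyset$.
\FOR{$r$ rounds}
\STATE If $\cL$ is split, set $u_j=0$. If $\cL$ is full, let $u_j$ be the unit vector along the first nonzero member of $\im(\q z_j^T\q z_j),\im\breve x_{1j},\dots,\im\breve x_{mj}$, or any unit vector if all vanish.
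\STATE \textbf{Selection:} add to $\cK$ an index $k$ that lexicographically maximizes the four keys
\[
F_{u_j}(\q z_j),\qquad a_{u_j}(\q x_j),\qquad b_{u_j}(\q x_j),\qquad\pm\|\im\q x_j\|_2 .
\]
The second key is itself compared lexicographically. The sign is $+$ if $b_{u_j}(\q x_j)>0$ and $-$ otherwise.
\STATE \textbf{Projection:} project every $\q z_j$ onto the orthogonal complement of $\cL\q z_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The first key equals $\|\q z_j\|_2^2$ in the split case and $F(\q z_j)$ in the full case.

\begin{theorem}\label{thm:exact}
Let $\q M\in\HH_S^{m\times n}$ be $r$-separable over $\cL$, with sources satisfying (A1) and (A2). Then MSPA returns exactly one column equivalent to each source. It uses $O(mnr)$ arithmetic operations, square roots and comparisons.
\end{theorem}
\begin{proof}
Since $\dim\cL\q z_k\leq16$, the normalization and each round cost $O(mn)$.

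Suppose the columns chosen so far are equivalent to distinct sources, indexed by a set $\mathcal S$ with $|\mathcal S|<r$. Let $P$ be the orthogonal projector onto the complement of $\sum_{i\in\mathcal S}\cL\q w_i$. Because $\cL$ is an algebra closed under transposition, $P$ commutes with $\cL$. In particular $\cL P\q x=P\cL\q x$, so by induction $\q z_j=P\q x_j$. By (A1), $P\q w_i\neq0$ for $i\notin\mathcal S$.

Let $\q x=\sum_iL_i\q w_i$ be the next selected column and $u$ its analyzer. Define $p_i,v_i$ by \eqref{eq:pv}, and let $\cI=\{i:p_i>0\}$. Write $\mat(\q x)=(c\ A)$ and $\mat(\q w_i)=(c_i\ A_i)$. We show that $\q x$ is equivalent to a source outside $\mathcal S$.

\emph{Step 1: the first two keys.} Let $\mathcal U=\{0\}$ in the split case and $\mathcal U=\B$ in the full case, so that all $v_i\in\mathcal U$. Put
\[
\Gamma(\q y,v)=\big(F_v(P\q y),\ a_v(\q y)\big)\in\R^{1+m}.
\]
Each coordinate is affine in $v$. Hence $u_j$ lexicographically maximizes $\Gamma(\q x_j,\cdot)$ over $\mathcal U$, and it is the only maximizer if $\im\q x_j\neq0$.

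The sources are columns, so $\Gamma(\q w_i,v_i)\leq_{\rm lex}\Gamma(\q x,u)$ for all $i$. Lemma \ref{lem:jensen} and \eqref{eq:affine} give $\Gamma(\q x,u)\leq_{\rm lex}\sum_ip_i\Gamma(\q w_i,v_i)$. Consequently
\begin{equation}\label{eq:tie}
F_{v_i}(P\q w_i)=F_u(P\q x),\qquad c_i+A_iv_i=c+Au=:a\qquad(i\in\cI).
\end{equation}
As $F_u(P\q x)\geq\max_l\|P\q w_l\|_2^2>0$, the set $\cI$ is disjoint from $\mathcal S$.

For $i\in\cI$, the column $\q w_i$ ties with $\q x$ in the first two keys. Either $A_i=0$, or $v_i$ is the analyzer assigned to $\q w_i$. In both cases the third key of $\q w_i$ is $b_i:=b_{v_i}(\q w_i)$. Therefore
\begin{equation}\label{eq:b}
b_i\leq b:=b_u(\q x)\qquad(i\in\cI).
\end{equation}

\emph{Step 2: the full case with $b=0$.} Take $i\in\cI$. Then $b_i=0$, so $\rank A_i\leq1$, and (A2) gives $A_i=0$. The fourth key forces $A=0$. By \eqref{eq:tie}, $\q x=\q w_i$, which settles this case.

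\emph{Step 3: the full case with $b>0$.} Let $\cI'=\{i\in\cI:A_i\neq0\}$. Write $L_i^T(1,-u)=(p_i',y_i)$, so $|y_i|\leq p_i'$ and $\sum_ip_i'=1$. For $t\perp u$ put $\varphi_i(t)=\re L_i^T(0,t)$. Unitality gives $\sum_i\varphi_i=0$. We evaluate the terms of $At=\sum_i\mat(\q w_i)L_i^T(0,t)$.
\begin{itemize}
\item If $i\notin\cI$, Lemma \ref{lem:tangent} with $p=0$ and any unit $v$ gives $L_i^T(0,t)=0$.
\item If $i\in\cI\setminus\cI'$, the term is $\varphi_i(t)c_i=\varphi_i(t)a$.
\item If $i\in\cI'$, then $|v_i|=1$, and by Lemma \ref{lem:tangent} the term is $\varphi_i(t)a+A_iC_it$.
\end{itemize}
The multiples of $a$ cancel, leaving $At=\sum_{i\in\cI'}A_iC_it$. Since $C_i$ takes values in $v_i^\perp$, we obtain from \eqref{eq:b}
\[
b\leq\sum_{i\in\cI'}b_i\sqrt{\tfrac12p_i(p_i'-\langle v_i,y_i\rangle)}\leq b\sum_{i\in\cI'}\sqrt{p_ip_i'}\leq b\sum_{i\in\cI'}\frac{p_i+p_i'}2\leq b .
\]
Equality holds throughout. Outside $\cI'$ we get $p_i=p_i'=0$, so $\cI'=\cI$ and $L_i=0$ for $i\notin\cI$. For $i\in\cI$ we get
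\[
p_i'=p_i,\qquad y_i=-p_iv_i,\qquad b_i=b,
\]
and Lemma \ref{lem:tangent} then gives $\varphi_i=0$. Thus $L_i^T1=p_i$, and $L_i^T$ maps imaginary quaternions to imaginary quaternions. Since $b_i=b>0$, the fourth key applies with the plus sign. We conclude that
\begin{equation}\label{eq:split}
L_i=p_i\diag(1,T_i),\quad\|T_i\|\leq1,\quad\|A_i\|_F\leq\|A\|_F\quad(i\in\cI),\qquad L_i=0\quad(i\notin\cI).
\end{equation}

\emph{Step 4: conclusion.} In the split case \eqref{eq:split} follows directly from \eqref{eq:size} and \eqref{eq:b}, because $u=v_i=0$. So in all remaining cases
\[
A=\sum_{i\in\cI}p_iA_iT_i^T,\qquad\|A_iT_i^T\|_F\leq\|A_i\|_F\leq\|A\|_F .
\]
Strict convexity gives $A_iT_i^T=A$ and $\|A_i\|_F=\|A\|_F$ for $i\in\cI$. As $v_i=T_i^Tu$, equation \eqref{eq:tie} gives $c_i=c$. Hence $\q x=R\q w_i$ with $R=L_i/p_i\in\cL_+$.

The contraction $R$ preserves the norm of $\q w_i$, so $R^T\q x=R^TR\q w_i=\q w_i$. Therefore $\q x$ is equivalent to $\q w_i$, and $i\notin\mathcal S$. This completes the induction.
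\end{proof}

\begin{remark}
For $\cL=\R I$, MSPA is QSPA and Theorem \ref{thm:exact} is \cite[Theorem 1]{PN}. Ties may then be broken arbitrarily. Indeed, maximality of the first key forces the nonzero vectors $P\q w_i$, $i\in\cI$, to coincide, and (A1) gives $|\cI|=1$. For every $\cL$, the residuals first vanish after round $r$, so $r$ need not be known.
\end{remark}

\subsection{Robustness to noise}

For the rest of Section 4, $\cL$ is full. As in \cite{GV}, noise is measured after normalization. We observe vectors $\q y_j$ such that
\begin{equation}\label{eq:noisy}
\|\q y_j-\q x_j\|_2\leq\epsilon,\qquad\q x_j=\sum_iL_{ij}\q w_i,\qquad(L_{ij})_i\text{ unital},
\end{equation}
and every $\q w_i$ occurs among the $\q x_j$. The proofs below use nothing else about the data. Put
\[
K=\max_i\|\q w_i\|_2,\qquad d(\q x,\q y)=\min_{R\in\mathcal O}\|\q x-R\q y\|_2 .
\]
The function $d$ is a pseudometric, computed by one $3\times3$ singular value decomposition. If the family of column $j$ is $\eta$-pure at $i$, then $d(\q x_j,\q w_i)\leq\eta K$.

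\begin{theorem}\label{thm:noise}
Assume \eqref{eq:noisy}. Suppose $W=(\mat(\q w_1)\cdots\mat(\q w_r))\in\R^{m\times4r}$ has full column rank and least singular value $\sigma$, and let $\kappa=K/\sigma$.

(i) If $\epsilon\leq\sigma/(1100\sqrt r\kappa^2)$, then MSPA, started at line 2 on the $\q y_j$, returns indices $k_1,\dots,k_r$ such that, after renumbering,
\[
d(\q y_{k_i},\q w_i)\leq257\kappa^2\epsilon\qquad(i=1,\dots,r).
\]

(ii) Let $Y=(\mat(\q y_{k_1})\cdots\mat(\q y_{k_r}))$. If $\epsilon\leq\sigma/(8800\sqrt r\kappa^2)$, a second run on the vectors represented by $Y^\dagger\mat(\q y_j)$ returns indices $k_i'$ with $d(\q y_{k_i'},\q w_i)\leq2049\kappa\epsilon$.
\end{theorem}
\begin{proof}
The induction follows the plan of \cite{GV}, and the second pass is that of \cite{GM}. Note that $\kappa\geq2$.

(i) Let $\tau=32\kappa\epsilon/\sigma\leq\frac12$ and $\delta=8\tau K+\epsilon\leq257\kappa^2\epsilon$. Then $\sqrt r\,\delta\leq\sigma/4$. We show by induction that the families of the selected columns are $8\tau$-pure at distinct indices. This gives the error bound $\delta$.

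Let $\cI$ be the set of indices not yet found. The current projection acts on the band index, as the orthogonal projector $P\in\R^{m\times m}$ that annihilates $\mat(\q y_k)$ for the selected $k$. Put $\q z_i=P\q w_i$ and $s^2=\sigma^2/2$. For $i\notin\cI$ we have $\|\q z_i\|_2\leq\delta$, so $F(\q z_i)\leq2\delta^2\leq s^2$.

Replace the blocks of $W$ outside $\cI$ by the corresponding selected blocks $\mat(\q y_k)$. Up to an orthogonal factor on the right, this perturbs $W$ by at most $\sqrt r\,\delta$. The new matrix therefore has least singular value at least $3\sigma/4$. The same lower bound holds for its blocks in $\cI$ after the other blocks are projected out. Hence $Z_\cI^TZ_\cI\succeq s^2I$, and $F^*=\max_{i\in\cI}F(\q z_i)$ satisfies $4s^2\leq F^*\leq2K^2$.

Let $k$ be the next selected index. Comparing it with the pure columns and using \eqref{eq:norms} gives $\sqrt{F(P\q x_k)}\geq\sqrt{F^*}-2\sqrt2\,\epsilon\geq0$. Thus $F(P\q x_k)\geq F^*-8K\epsilon$. Apply Property \ref{prop:gap} to the family of column $k$, at a point $u$ attaining $F(P\q x_k)$:
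\[
\frac{s^2}2\big(4p_\cI-F_u(\q l_\cI)\big)\leq8K\epsilon-(1-p_\cI)(F^*-2s^2)\leq8K\epsilon-2s^2(1-p_\cI).
\]
The terms in $p_\cI$ cancel, and $4-F_u(\q l_\cI)\leq16K\epsilon/s^2=\tau$. By Property \ref{prop:rigid}, the family is $8\tau$-pure at an index in $\cI$.

(ii) By (i), $Y=WU+E$ with $U$ orthogonal and $\|E\|\leq\sigma/4$. So $\|Y^\dagger\|\leq4/(3\sigma)$, and $Y^\dagger WU=I-Y^\dagger E$ has singular values in $[\frac23,\frac43]$. The transformed data satisfy \eqref{eq:noisy} with the same families and with
\[
\sigma'\geq\tfrac23,\qquad\kappa'\leq4,\qquad\epsilon'=\frac{4\epsilon}{3\sigma}\leq\frac1{26400\sqrt r}.
\]
Hence the proof of (i) applies, with $\tau'\leq256\epsilon/\sigma$. The selected families are $8\tau'$-pure at distinct indices. In the original coordinates the error is at most $8\tau'K+\epsilon\leq2049\kappa\epsilon$.
\end{proof}

\subsection{Sources that are not independent}

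Let $\hull(\mathcal Y)$ be the set of all combinations of the vectors in a finite set $\mathcal Y$ with unital families as coefficients. It is convex, and compact by \eqref{eq:size}. For $r\geq2$ and $m\geq4$ put
\[
\alpha=\min_i\dist\big(\q w_i,\hull\{\q w_l:l\neq i\}\big),\qquad\sigma_0=\min_i\sigma_4(\mat(\q w_i)),\qquad\kappa_0=K/\sigma_0 .
\]
Here $\dist$ is Euclidean distance and $\sigma_4$ is the fourth singular value. The condition $\alpha>0$ says only that no source is a mixture of the others, and $\sigma_0>0$ concerns one source at a time. Note that $\kappa_0\geq2$, and that $\alpha\leq d(\q w_i,\q w_l)\leq2K$ for $i\neq l$.

We adapt the robust loner test of Arora, Ge, Kannan and Moitra \cite{AGKM}. It takes $\epsilon$ and a radius $\Delta$ as input.
\begin{enumerate}
\item Keep column $j$ if $\q y_j$ has distance more than $3\epsilon$ from $\hull\{\q y_l:d(\q y_l,\q y_j)>\Delta\}$. The distance to an empty hull is infinite.
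\item Return a maximal set of kept columns whose pairwise $d$-distances exceed $2\Delta$.
\end{enumerate}

\begin{theorem}\label{thm:norank}
Assume \eqref{eq:noisy} with $\alpha,\sigma_0>0$, and let
\[
1700\,\kappa_0^2K\epsilon/\alpha\leq\Delta\leq\alpha/5 .
\]
Then the procedure returns exactly $r$ columns, one within $d$-distance $\Delta+\epsilon$ of each source.
\end{theorem}
\begin{proof}
\emph{Claim.} If $\q w_i$ is within $\eta$ of $\hull\{\q x_j:j\in\mathcal J\}$ and $\tau:=34\kappa_0^2\eta/\alpha\leq\frac12$, then $d(\q x_j,\q w_i)\leq8\tau K$ for some $j\in\mathcal J$.

To prove it, take a unital family $(G_j)_{j\in\mathcal J}$ with
\[
\q w_i-\q e=\sum_jG_j\q x_j=\sum_l\Psi_l\q w_l,\qquad\Psi_l=\sum_jG_jL_{lj},\qquad\|\q e\|_2\leq\eta .
\]
The family $(\Psi_l)$ is unital. We first find $u\in\B$ and $0\leq\beta\leq2\eta/\alpha$ such that
\begin{equation}\label{eq:inv}
\Psi_i^T(1,u)=(1-\beta,u).
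\end{equation}
A matrix preserving a proper cone has an eigenvector in that cone for its spectral radius \cite[Chapter 1]{BP}. Applied to $\Psi_i^T$, this and \eqref{eq:affine} show that the spectral radius is at most $1$. If it equals $1$, the eigenvector gives \eqref{eq:inv} with $\beta=0$.

Otherwise $S=(I-\Psi_i)^{-1}=\sum_{k\geq0}\Psi_i^k$ is a Mueller matrix, and
\[
\q w_i=\sum_{l\neq i}S\Psi_l\q w_l+S\q e .
\]
The family $(S\Psi_l)_{l\neq i}$ is unital, so $\alpha\leq\|S\|\eta\leq2S_{00}\eta$ by \eqref{eq:size}. Then $(1,u)=S^T1/S_{00}$ satisfies \eqref{eq:inv} with $\beta=1/S_{00}$.

Apply Property \ref{prop:gap} to $(\Psi_l)$ at this $u$, with $\cI=\{i\}$ and $\q z_l=\q w_l$. By \eqref{eq:inv}, $p_i=1-\beta$ and $p_iF_{v_i}(\q w_i)=F_u(\q w_i)-\beta\|\q w_i\|_2^2$. Let $\q g\in\HH^4$ have $\mat(\q g)=\Psi_i^T$. Then
\[
\frac{\sigma_0^2}2\big(4-4\beta-F_u(\q g)\big)\leq F_u(\q w_i)-F_u(\q w_i-\q e)+4\beta K^2\leq4K\eta+4\beta K^2\leq\frac{16K^2\eta}\alpha .
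\]
Hence $F(\q g)\geq4-(8+32\kappa_0^2)\eta/\alpha\geq4-\tau$. Now $\q g=\sum_jG_j\q g_j$, where $\mat(\q g_j)=L_{ij}^T$. By Lemma \ref{lem:jensen}, some $j\in\mathcal J$ has $F(\q g_j)\geq4-\tau$. Property \ref{prop:rigid}, applied to the family of column $j$ with $\cI=\{i\}$, proves the claim.

We turn to the procedure. By Lemma \ref{lem:jensen} and \eqref{eq:norms}, moving each vector by at most $\epsilon$ moves a unital combination by at most $\sqrt2\epsilon$. Fix indices $k_i$ with $\q x_{k_i}=\q w_i$.

Every $k_i$ is kept. Otherwise the claim applies to $\mathcal J=\{l:d(\q y_l,\q y_{k_i})>\Delta\}$ with $\eta=6\epsilon$, since $\tau\leq204\Delta/(1700K)<\frac12$. It gives $l\in\mathcal J$ with
\[
d(\q y_l,\q y_{k_i})\leq1632\kappa_0^2K\epsilon/\alpha+2\epsilon\leq\Delta,
\]
which is a contradiction.

Every kept column $j$ is within $\Delta$ of some $\q y_{k_i}$. Otherwise its test set contains all the $\q y_{k_i}$, and the tested distance is at most $(1+\sqrt2)\epsilon\leq3\epsilon$.

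Two kept columns attached to the same source are within $2\Delta$ of each other. Two attached to different sources are at distance at least $\alpha-2\epsilon-2\Delta>2\Delta$. So step 2 returns exactly one column for each source.
\end{proof}

\begin{remark}
By St\o rmer's theorem \cite{Sto}, every positive linear map on $2\times2$ complex matrices is a sum of maps $X\mapsto V^*XV$ and $X\mapsto V^*X^TV$. The Mueller matrices are therefore a linear image of the pairs of positive semidefinite Hermitian $4\times4$ matrices, and step 1 consists of $n$ semidefinite programs. The proof tolerates an additive error $\epsilon/2$ in their values, so approximate solutions suffice when $\epsilon>0$.
\end{remark}

\section{Examples}

All examples use the full algebra and exact data.

\begin{example}[QSPA fails]\label{ex:fail}
Let
\[
\q w_1=\tfrac18(3+3\qi,\ 2-\qi+\qj,\ 2-\qi-\qj,\ 1-\qi)^T,\qquad\q w_2=\tfrac18(4,2,2,0)^T .
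\]
Conditions (A1) and (A2) hold. Let $L\breve q=q_0+q_1$, which describes a polarizer followed by a depolarizer. Add the mixed column
\[
\q x=\tfrac34L\q w_1+\tfrac14\q w_2=\tfrac1{32}(22,5,5,0)^T .
\]
All three columns are already normalized. Their squared norms are $\frac12$, $\frac38$ and $\frac{267}{512}>\frac12$, so QSPA selects $\q x$. The new score changes only the first value, to $F(\q w_1)=\frac58$, and MSPA selects $\q w_1$.
\end{example}

\begin{example}[Condition (A2) cannot be dropped]
Let $e_1,\dots,e_4$ be the standard basis of $\R^4$ and $\q y_{ab}=e_a(1+\qi)+e_b(1-\qi)$. The orthogonal projectors $\Pi_\pm$ onto the lines through $1\pm\qi$ are Mueller matrices, and $\q y_{ad}=\Pi_+\q y_{ab}+\Pi_-\q y_{cd}$. Hence $(\q y_{12},\q y_{34},\q y_{14},\q y_{32})$ is $2$-separable with either its first two or its last two columns as sources. Both choices satisfy (A1), and no two columns are equivalent.
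\end{example}

\begin{example}[The number of bands]
Let $r\geq2$. Generic sources satisfy (A1) and (A2) when $m\geq4r-3$, because any $r-1$ of the ranges span a proper subspace of $\R^m$.

For $m\leq4r-4$, consider the map
\[
(\q w_1,\dots,\q w_{r-1},L_1,\dots,L_{r-1})\mapsto\Big(\q w_1,\dots,\q w_{r-1},\sum_lL_l\q w_l\Big).
\]
It is a submersion wherever the first $r-1$ ranges span $\R^m$. The Stokes cone and the cone of Mueller matrices have nonempty interior. So on a nonempty open set of sources, $\q w_r$ is a mixture of the others and cannot be told from a mixed pixel. No algorithm can therefore succeed for all generic sources with fewer than $4r-3$ bands.
\end{example}

\begin{example}[Many sources in four bands]
Let $m=4$ and let each source be fully polarized in four distinct directions on the Poincar\'e sphere. Suppose the cross-ratios of these directions are nonreal, and that no two sources have equal or conjugate cross-ratios. Normalization preserves these properties. The four directions do not lie on a circle, so $\sigma_0>0$.

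Suppose $\q w_i$ were a mixture of the others, and expand the coefficients by St\o rmer's theorem. The entries of $\q w_i$ span extreme rays. So a nonzero term acting on $\q w_l$ must send its $k$th entry to a multiple of the $k$th entry of $\q w_i$, for every $k$. A term with singular $V$ sends at least three of the directions to a single one, which is impossible. A term with invertible $V$ preserves or conjugates the cross-ratio, which is also impossible. Hence $\alpha>0$, and Theorem \ref{thm:norank} applies for arbitrarily large $r$.
\end{example}

\section{Conclusion}

The recovery theorem of Pan and Ng extends from nonnegative numbers to arbitrary Mueller matrices with no increase in the order of the running time. The extension is stable under noise, and semidefinite programming removes the need for independent sources.

Two limitations remain. Each Mueller matrix is assumed to be the same in all bands, so dispersive effects are not covered. The noise bounds also require each $\mat(\q w_i)$ to have rank four, whereas the exact theorem allows ranks one and three as well.

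\begin{thebibliography}{99}
\bibitem{Ara} M. C. U. Ara\'ujo et al. The successive projections algorithm for variable selection in spectroscopic multicomponent analysis. \emph{Chemometr. Intell. Lab. Syst.} 57, 2001.
\bibitem{AGKM} S. Arora, R. Ge, R. Kannan, A. Moitra. Computing a nonnegative matrix factorization -- provably. \emph{STOC}, 2012.
\bibitem{Arv} W. Arveson. The noncommutative Choquet boundary III. \emph{Math. Scand.} 106, 2010.
\bibitem{BG} G. Barbarino, N. Gillis. On the robustness of the successive projection algorithm. \emph{SIAM J. Matrix Anal. Appl.} 46, 2025.
\bibitem{BGS} G. Barbarino, N. Gillis, S. Saha. Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. arXiv:2511.04291.
\bibitem{BP} A. Berman, R. J. Plemmons. \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.
\bibitem{DK} K. R. Davidson, M. Kennedy. The Choquet boundary of an operator system. \emph{Duke Math. J.} 164, 2015.
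\bibitem{FMB} J. Flamant, S. Miron, D. Brie. Quaternion non-negative matrix factorization: definition, uniqueness, and algorithm. \emph{IEEE Trans. Signal Process.} 68, 2020.
\bibitem{GO} J. J. Gil, R. Ossikovski. \emph{Polarized Light and the Mueller Matrix Approach}. CRC Press, 2016.
\bibitem{SNPA} N. Gillis. Successive nonnegative projection algorithm for robust nonnegative blind source separation. \emph{SIAM J. Imaging Sci.} 7, 2014.
\bibitem{GL} N. Gillis, R. Luce. Robust near-separable nonnegative matrix factorization using linear optimization. \emph{J. Mach. Learn. Res.} 15, 2014.
\bibitem{GM} N. Gillis, W.-K. Ma. Enhancing pure-pixel identification performance via preconditioning. \emph{SIAM J. Imaging Sci.} 8, 2015.
\bibitem{GV} N. Gillis, S. A. Vavasis. Fast and robust recursive algorithms for separable nonnegative matrix factorization. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 36, 2014.
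\bibitem{HKM} J. W. Helton, I. Klep, S. McCullough. The matricial relaxation of a linear matrix inequality. \emph{Math. Program.} 138, 2013.
\bibitem{Kad} R. V. Kadison. A generalized Schwarz inequality and algebraic invariants for operator algebras. \emph{Ann. of Math.} 56, 1952.
\bibitem{MVIE} C.-H. Lin, R. Wu, W.-K. Ma, C.-Y. Chi, Y. Wang. Maximum volume inscribed ellipsoid: a new simplex-structured matrix factorization framework via facet enumeration and convex optimization. arXiv:1708.02883.
\bibitem{LP} R. I. Loebl, V. I. Paulsen. Some remarks on $C^*$-convexity. \emph{Linear Algebra Appl.} 35, 1981.
\bibitem{Miz} T. Mizutani. Refinement of Hottopixx method for nonnegative matrix factorization under noisy separability. arXiv:2109.02863.
\bibitem{PN} J. Pan, M. K. Ng. Separable quaternion matrix factorization for polarization images. arXiv:2207.14039, 2022.
\bibitem{Sto} E. St\o rmer. Positive linear maps of operator algebras. \emph{Acta Math.} 110, 1963.
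\end{thebibliography}
\end{document}
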